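# A tight worst-case bound and an algorithm for multiobjective location problems with fixed polyhedral gauges in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiobjective location problems with $p$ facilities in $\mathbb R^d$, where $d\ge2$ is fixed and each distance is measured by a polyhedral gauge from a fixed finite family. A global reduction leaves $k\le p$ objectives. We then cover the space by $O(k^{d-1})$ cells, on each of which a bounded number of objectives decides efficiency. This represents the whole set of efficient solutions as a union of $O(k^{d-1})$ possibly overlapping polytopes of bounded complexity. On a real RAM they are computed in time $O(p\log k)$ for $d=2$ and $O(p\log^{d-2}p+k^{d-1}\log k)$ for $d\ge3$. In every dimension we give a polyhedral norm for which $(p-d)^{d-1}$ convex sets may be necessary. For the class of polyhedral gauges, the number of pieces therefore has the optimal worst-case order, and the running time is optimal up to one logarithmic factor.

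## 1. Introduction

A planner who wants a new facility to be close to several existing ones faces conflicting objectives, and the reasonable compromises are the Pareto efficient locations. For polyhedral distances these usually form a nonconvex set. To optimize a further criterion over this set, it helps to write it as a union of few simple convex pieces.

For the Manhattan norm in the plane, the efficient set was constructed by Wendell, Hurter and Lowe [17] and, in time $O(p\log p)$, by Chalmet, Francis and Kolen [5]. Pelegrín and Fernández [16] treated planar polyhedral norms. Alzorba, Günther, Popovici and Tammer [1] identified the objectives that can be deleted in the planar Manhattan problem [1, Theorem 11]. Their main result [1, Theorem 18] states that their Rectangular Decomposition Algorithm, which starts with this deletion, returns the efficient set as a union of rectangles. They name polyhedral gauges as the next case to be studied.

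In higher dimensions, Kon [12] gave an algorithm for the Manhattan norm. In $\mathbb R^3$, Chepoi and Nouioua [7] obtained running times $O(p\log p)$ for the Manhattan norm and $O(p\log^2p)$ for the maximum norm. For general polyhedral gauges, the efficient set is a union of elementary convex sets, that is, cells of the common refinement of the $p$ translated fans of the gauges; see Durier [9]. This refinement can have order $p^d$ cells. We know of no smaller published bound on the number of convex pieces for general gauges in dimension $d\ge3$.

Our aim is to determine the correct exponent for the problem

$$
\begin{pmatrix}\gamma_1(x-a^1)\\ \cdots\\ \gamma_p(x-a^p)\end{pmatrix}\longrightarrow \operatorname*{v-min}_{x\in\mathbb R^d},
$$

where $d$ is fixed and the possibly asymmetric polyhedral gauges $\gamma_i$ belong to a fixed finite family. **The exponent is $d-1$.** Theorem 14 extends [1, Theorem 18] to this setting, with $O(k^{d-1})$ possibly overlapping polytopes and the running times stated in the abstract. It needs no general position assumption. Theorem 17 gives the matching lower bound for a single symmetric norm. In particular, the near-linear bounds of [7] do not extend to all polyhedral norms in $\mathbb R^3$. For the planar Manhattan problem our time bound also follows by combining [1], [5] and [11], so the main new content concerns $d\ge3$.

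The central tool is a covering by $O(k^{d-1})$ cells, in each of which every translated cone of a gauge behaves like a half-space. For axis-parallel objects this principle goes back to Overmars and Yap [14]; Chan [6, Lemma 4.2] uses it for orthants. Their partition relies on the coordinate directions. To handle arbitrary fixed directions, we place sample points around well-separated pairs [4], as is done for approximate Voronoi diagrams [2], and we do so in all subspaces spanned by facet normals. A related result in $\mathbb R^3$ is the $O(n^{2+\varepsilon})$ bound of Pach, Safruti and Sharir [15] on the union complexity of $n$ fat wedges.

Section 2 introduces the problem and the cited tools. Section 3 describes efficiency through directional derivatives, and Section 4 proves the global and local reductions. The algorithm is formulated in Section 5 and analyzed in Section 6. Section 7 contains the lower bound, and Section 8 concludes.

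## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^2$. A *polyhedral gauge* is a function

$$\gamma(z)=\max_{v\in V_\gamma}\langle v,z\rangle ,$$

where $V_\gamma$ is the vertex set of a polytope with $0$ in its interior. The cones

$$K_{\gamma,v}:=\{z\in\mathbb R^d\mid \gamma(z)=\langle v,z\rangle\},\qquad v\in V_\gamma,$$

are pointed, have nonempty interior and cover $\mathbb R^d$. Each has an irredundant description

$$K_{\gamma,v}=\{z\mid \langle h_l,z\rangle\ge0,\ l=1,\dots,m\} \tag{1}$$

by unit vectors, any two of which are linearly independent. Here $m\ge d$, and $m=2$ if $d=2$.

Fix $d\ge2$ and a finite family $\Gamma$ of polyhedral gauges. Let $H$ be the set of all vectors occurring in (1) for $\gamma\in\Gamma$. Unless stated otherwise, implicit constants depend only on $d$ and $\Gamma$. Arithmetic operations, square roots and comparisons of reals have unit cost, and $\log N$ means $\log\max\{N,2\}$.

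Let $I_p:=\{1,\dots,p\}$, $p\ge2$. Given pairwise distinct pairs $(a^i,\gamma_i)\in\mathbb R^d\times\Gamma$, put $f_i(x):=\gamma_i(x-a^i)$. For nonempty $I\subseteq I_p$ we consider

$$(f_i(x))_{i\in I}\longrightarrow\operatorname*{v-min}_{x\in\mathbb R^d}. \tag{$\mathcal P_I$}$$

**Definition 1.** *A point $y$ dominates $x$ if $f_i(y)\le f_i(x)$ for all $i\in I$, with at least one strict inequality. The undominated points form the efficient set $\mathrm{Eff}(\mathcal P_I)$. The weakly efficient set $\mathrm{WEff}(\mathcal P_I)$ consists of the points $x$ for which no $y$ satisfies $f_i(y)<f_i(x)$ for all $i\in I$. For a finite set $A$ and a pointed convex cone $K$, let*

$$\mathrm{MIN}(A,K):=\{a\in A\mid A\cap(a-K)=\{a\}\}.$$

An *orthant query* on weighted points in $\mathbb R^m$ compares each coordinate with a given number by one of $<,\le,=,\ge,>$. It returns the two points of least weight that satisfy all comparisons, or all such points if there are fewer than two.

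**Lemma 2.** *The following facts hold in fixed dimension.*

1°. *The minimal elements of $N$ points with respect to $\mathbb R^d_+$ can be found in time $O(N\log^{d-2}N)$ for $d\ge3$ [13], and in time $O(N\log N')$ for $d=2$, where $N'$ is their number [11].*

2°. *Fix $\eta\in(0,1)$. For a set $P$ of $N$ points, one can list in time $O(N\log N)$ a total of $O(N)$ ordered pairs $(u,u')$ of distinct points of $P$ with the following property [4]. For all distinct $q,q'\in P$, some listed pair satisfies*
$$|u-q|\le\eta|q-q'|,\qquad |u'-q'|\le\eta|q-q'|.$$

3°. *A family of $N$ affine functions on $\mathbb R^m$, $m\ge1$, realizes $O(N^m)$ sign vectors. A point for each can be found in time $O(N^m\log N)$ [10, Chapter 7].*

4°. *Orthant queries on $N$ points in $\mathbb R^m$ take time $O(\log N)$, after preprocessing in time $O(N\log N)$ for $m\le2$ and $O(N^2)$ for any fixed $m$.*

For 2°, choose representatives from the sets of a well-separated pair decomposition. Assertion 4° uses range trees that store the two least weights of their canonical subsets. For $m\le2$ one uses fractional cascading [8, Chapter 5] and stores these weights for the prefixes, suffixes and blocks of equal keys of each sorted list. For larger $m$ one uses the multilevel method of [3], with trees of degree $\lceil N^{1/(4m)}\rceil$ and a substructure for each run of consecutive children.

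## 3. The properties of the sets of (weakly) efficient points

Each $f_i$ is a maximum of finitely many affine functions. Let $V_i(x)$ be the set of gradients of those that attain the maximum at $x$. The directional derivative is

$$f_i'(x;\delta)=\max_{v\in V_i(x)}\langle v,\delta\rangle .$$

Put $\Sigma_I(x,\delta):=\{f_i'(x;\delta)\mid i\in I\}$. The next lemma is standard.

**Lemma 3.** *Assertions 1°–3° hold for arbitrary maxima $f_i$ of finitely many affine functions.*

1°. *$x\notin\mathrm{Eff}(\mathcal P_I)$ if and only if $\max\Sigma_I(x,\delta)\le0$ and $\min\Sigma_I(x,\delta)<0$ for some $\delta$.*

2°. *$x\notin\mathrm{WEff}(\mathcal P_I)$ if and only if $\max\Sigma_I(x,\delta)<0$ for some $\delta$.*

3°. *Both sets are closed.*

4°. *For gauge distances, both sets are bounded.*

*Proof.* Convexity gives $f_i'(x;y-x)\le f_i(y)-f_i(x)$. Moreover, $f_i(x+t\delta)=f_i(x)+tf_i'(x;\delta)$ for small $t\ge0$. These two facts prove 1° and 2°.

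For $y$ near $x$ we have $V_i(y)\subseteq V_i(x)$, hence $f_i'(y;\delta)\le f_i'(x;\delta)$. Thus the complements of both sets are open, which proves 3°. Finally, gauge distances satisfy $f_i(0)<f_i(x)$ for all $i$ when $|x|$ is large. □

**Definition 4.** *An index $i$ carries $(\gamma,v)$ at $(x,\delta)$ if $\gamma_i=\gamma$ and $x+t\delta\in a^i+K_{\gamma,v}$ for all sufficiently small $t\ge0$. A subset $I'\subseteq I$ represents $I$ at $x$ if, for every $\delta$, each pair carried at $(x,\delta)$ by an index in $I$ is also carried there by an index in $I'$.*

**Lemma 5.** *If $I'$ represents $I$ at $x$, then $x$ is (weakly) efficient for $(\mathcal P_I)$ if and only if it is (weakly) efficient for $(\mathcal P_{I'})$.*

*Proof.* Every $i$ carries some pair at $(x,\delta)$. Indeed, one of the finitely many closed convex sets $a^i+K_{\gamma_i,v}$ contains $x+t\delta$ for a sequence $t\downarrow0$, and hence for all small $t\ge0$. If $i$ carries $(\gamma,v)$, then $f_i'(x;\delta)=\langle v,\delta\rangle$. Therefore $\Sigma_I(x,\delta)=\Sigma_{I'}(x,\delta)$ for all $\delta$, and Lemma 3 applies. □

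## 4. Reducing the number of objectives

The first reduction is the direct analogue of the one in [1]. Put $A_\gamma:=\{a^i\mid\gamma_i=\gamma\}$ and

$$\tilde I:=\{i\in I_p\mid a^i\in\mathrm{MIN}(A_{\gamma_i},K_{\gamma_i,v})\text{ for some }v\in V_{\gamma_i}\},\qquad k:=\operatorname{card}\tilde I. \tag{2}$$

**Theorem 6.** *We have $\mathrm{Eff}(\mathcal P_{I_p})=\mathrm{Eff}(\mathcal P_{\tilde I})$ and $\mathrm{WEff}(\mathcal P_{I_p})=\mathrm{WEff}(\mathcal P_{\tilde I})$.*

*Proof.* Let $i$ carry $(\gamma,v)$ at $(x,\delta)$, and write $K:=K_{\gamma,v}$. Since $K$ partially orders the finite set $A_\gamma$, there is $j\in\tilde I$ with $\gamma_j=\gamma$ and $a^i\in a^j+K$. Then $a^i+K\subseteq a^j+K$, so $j$ carries the same pair. Apply Lemma 5. □

Locally, many more objectives can be dropped.

**Definition 7.** *A ridge is an affine map $F=(g,g'):\mathbb R^d\to\mathbb R^2$ with components*
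$$g(x)=\langle h,x\rangle-b,\qquad g'(x)=\langle h',x\rangle-b',$$
*whose normals $h,h'\in H$ are linearly independent. A cell is a set*
$$\Delta=\{x\mid\langle h,x\rangle\in J_h\text{ for all }h\in H\},$$
*given together with the sets $J_h$, each an open interval (possibly unbounded) or a singleton. The cell resolves $F$ if $\operatorname{sgn}(t-b)$ is constant for $t\in J_h$, or $\operatorname{sgn}(t-b')$ is constant for $t\in J_{h'}$.*

Signs take values in $\{-1,0,1\}$. Let $\mathcal F(I)$ consist of the ridges

$$x\mapsto\big(\langle h_l,x-a^i\rangle,\ \langle h_{l'},x-a^i\rangle\big),$$

where $i\in I$ and $h_l,h_{l'}$ are two different normals in the description (1) of one cone of $\gamma_i$. There are $O(\operatorname{card}I)$ such ridges.

For a nonempty cell $\Delta$ we construct a set $I_\Delta\subseteq I$. Run through all pairs $(\gamma,v)$ with normals $h_1,\dots,h_m$ as in (1), all relations $\prec_1,\dots,\prec_m\in\{<,\le\}$, and all $l_0\in\{1,\dots,m\}$. Call $i\in I$ a *candidate* for these data if

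$$\gamma_i=\gamma\quad\text{and}\quad\langle h_l,a^i\rangle\prec_l t\quad\text{for all }l\ne l_0\text{ and all }t\in J_{h_l}. \tag{3}$$

If there are candidates, put one with the least value of $\langle h_{l_0},a^i\rangle$ into $I_\Delta$. Thus $\operatorname{card}I_\Delta=O(1)$.

**Theorem 8.** *If a nonempty cell $\Delta$ resolves every ridge in $\mathcal F(I)$, then*
$$\mathrm{Eff}(\mathcal P_I)\cap\Delta=\mathrm{Eff}(\mathcal P_{I_\Delta})\cap\Delta,$$
*and the same holds for* WEff.

*Proof.* Let $x\in\Delta$, and let $i\in I$ carry $(\gamma,v)$ at $(x,\delta)$. Take $\prec_l$ to be $<$ if $\langle h_l,\delta\rangle<0$, and $\le$ otherwise. An index $j$ with $\gamma_j=\gamma$ carries $(\gamma,v)$ at $(x,\delta)$ exactly when

$$\langle h_l,a^j\rangle\prec_l\langle h_l,x\rangle,\qquad l=1,\dots,m. \tag{4}$$

Because $\Delta$ resolves the ridges, there is at most one $l$ for which $t-\langle h_l,a^i\rangle$ has nonconstant sign on $J_{h_l}$. Let $l_0$ be this index, or any index if there is none. Since $i$ satisfies (4), it satisfies (3).

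Let $j\in I_\Delta$ be the candidate selected for these data. It satisfies (4) for $l\neq l_0$ by (3). It satisfies (4) for $l_0$ because $\langle h_{l_0},a^j\rangle\le\langle h_{l_0},a^i\rangle$. Hence $I_\Delta$ represents $I$ at $x$, and Lemma 5 applies. □

## 5. Formulation of the Polyhedral Covering Algorithm

It remains to cover $\mathbb R^d$ by few cells that resolve a given set $\mathcal F$ of $n\ge1$ ridges. This construction works for any fixed finite set $H$ of unit vectors.

For a ridge $F=(g,g')$ and a point $w$, let $\hat g:=g$ if $|g(w)|\ge|g'(w)|$, and $\hat g:=g'$ otherwise. Define

$$S_F(w):=\{x\mid\operatorname{sgn}\hat g(x)=\operatorname{sgn}\hat g(w)\}.$$

This is an open half-space or a hyperplane. It depends on $w$ only through the signs of $(g+g')(w)$ and $(g-g')(w)$.

Choose $c\ge1$ such that

$$|z|\le c\max_{1\le j\le s}|\langle h_j,z\rangle| \tag{5}$$

whenever $h_1,\dots,h_s\in H$ are linearly independent and $z$ lies in their span. Put

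$$C:=c(6c)^{d-2},\qquad \eta:=\frac1{18cC}.$$

Let $\mathcal W$ be the finite family of subspaces of dimension at least two spanned by vectors in $H$. For each $W\in\mathcal W$, fix a finite set $E_W\subseteq W$ containing $0$ such that every point of $W$ of norm at most $14C$ is within distance $\eta/2$ of $E_W$. All these data depend only on $d$ and $H$.

A ridge has *type $W$* if both its normals belong to $W$. For $s=\dim W$, let $P_W$ be the set of points $q\in W$ that solve a system

$$g_1(q)=\dots=g_s(q)=0,$$

where $(g_1,g_2)\in\mathcal F$, the other $g_j$ are components of ridges in $\mathcal F$, and the $s$ normals form a basis of $W$. Since one ridge supplies two equations,

$$\operatorname{card}P_W\le n(2n)^{s-2}. \tag{6}$$

**Algorithm 1 (Construction of the cells).**

*Input:* A set $\mathcal F$ of $n\ge1$ ridges.

For each $W\in\mathcal W$ with $P_W\neq\emptyset$, perform the following steps.

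1°. Compute $P_W$ and the pairs of Lemma 2, 2°. Let $\mu$ be the least distance between distinct points of $P_W$, with $\mu:=1$ for a singleton. Put $\lambda_0:=\mu/(84cC)$.

2°. Form the list $L_W$ of all pairs
$$(u,\ u+|u-u'|\,\xi)\qquad\text{and}\qquad(q,\ q+\lambda_0\xi),$$
where $(u,u')$ is a pair from 1°, $q\in P_W$ and $\xi\in E_W$.

3°. For each $(u,w)\in L_W$, compute a set $Y_u\subseteq u+W^\perp$ with one point for each sign vector that the functions $g\pm g'$, $(g,g')\in\mathcal F$, realize on this flat. If $W=\mathbb R^d$, simply put $Y_u:=\{u\}$.

4°. For each $(u,w)\in L_W$ and $y\in Y_u$, form
$$\Delta(W,w,y):=\bigcap_{F\text{ of type }W}S_F(w)\ \cap\bigcap_{F\text{ not of type }W}S_F(y). \tag{7}$$
Here $J_h$ is the intersection of the conditions that (7) imposes on $\langle h,x\rangle$ through components with normal $h$.

*Output:* The nonempty cells (7).

**Algorithm 2 (Polyhedral Covering Algorithm).**

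*Input:* The pairs $(a^i,\gamma_i)$, $i\in I_p$.

*Step 1.* Compute the set $\tilde I$ in (2).

*Step 2.* Apply Algorithm 1 to $\mathcal F(\tilde I)$.

*Step 3.* For each resulting cell $\Delta$, compute $I_\Delta$ with $I=\tilde I$.

*Step 4.* For each $\Delta$, construct the arrangement of the hyperplanes $\langle h,x\rangle=t$, $h\in H$, where $t$ is a finite endpoint of $J_h$ or $t=\langle h,a^i\rangle$ with $i\in I_\Delta$. Choose one point in every relatively open face contained in $\Delta$. Keep the closure of the face if this point is efficient for $(\mathcal P_{I_\Delta})$.

*Output:* The family $\mathcal R$ of all retained closures.

**Remark 1.** For the planar Manhattan norm, the cones (1) are the four quadrants. Step 1 is then the reduction of [1], and $\mathcal R$ consists of possibly degenerate axis-parallel rectangles.

## 6. Analysis of the Polyhedral Covering Algorithm

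The main task is to show that the cells (7) cover $\mathbb R^d$. We need four lemmata. Throughout we use the estimate $\|F(x)-F(y)\|\le|x-y|$, and we write $\pi_W$ for the orthogonal projection onto $W$. A ridge of type $W$ satisfies $F(x)=F(\pi_Wx)$.

**Lemma 9.** *If $\|F(w)-tF(x)\|\le\frac t3\|F(x)\|$ for some $t>0$, then $x\in S_F(w)$.*

*Proof.* If $F(x)=0$, then $F(w)=0$ and the claim holds. Otherwise

$$|\hat g(w)|=\|F(w)\|\ge\tfrac{2t}3\|F(x)\|>|\hat g(w)-t\hat g(x)|,$$

so $\hat g(x)$ and $\hat g(w)$ have the same sign. □

**Lemma 10.** *Let $q\in P_W$, and let $F\in\mathcal F$ have type $W$. Then some $q_F\in P_W$ satisfies $F(q_F)=0$ and $|q_F-q|\le c\|F(q)\|$.*

*Proof.* By basis exchange, the two normals of $F$ can be completed to a basis of $W$ using normals of $\dim W-2$ of the equations defining $q$. Let $q_F\in W$ solve these equations together with $F=0$. Then $q_F\in P_W$. Every vector $h$ of the new basis satisfies $|\langle h,q-q_F\rangle|\le\|F(q)\|$, so (5) gives the estimate. □

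The next lemma assigns a suitable subspace to each point.

**Lemma 11.** *For every $x\in\mathbb R^d$ there are $W\in\mathcal W$ and $q\in P_W$ such that $r:=|\pi_Wx-q|$ satisfies*

1°. *$\|F(x)\|\ge r/C$ for all $F\in\mathcal F$;*

2°. *$\|F(x)\|\ge6r$ for all $F\in\mathcal F$ not of type $W$.*

*Proof.* Let $\rho:=\min_{F\in\mathcal F}\|F(x)\|$, and start with a ridge $(g_1,g_2)$ attaining this minimum. Suppose that components $g_1,\dots,g_s$ with independent normals have been chosen and that

$$|g_j(x)|\le(6c)^{s-2}\rho,\qquad j=1,\dots,s.$$

Let $W$ be the span of their normals and $q\in P_W$ their common zero in $W$. By (5),

$$r=|\pi_Wx-q|\le c(6c)^{s-2}\rho\le C\rho,$$

which gives 1°. If 2° fails for a ridge $F$, choose a component $g_{s+1}$ of $F$ whose normal is outside $W$. Then $|g_{s+1}(x)|<6r\le(6c)^{s-1}\rho$, and we can continue. The dimension increases at each step, so the process stops with $s\le d$. □

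The distance $r$ can take a continuum of values. Nevertheless, the finitely many scales in $L_W$ suffice.

**Lemma 12.** *Let $x,W,q,r$ be as in Lemma 11, and put $z:=\pi_Wx$. There is $(u,w)\in L_W$ such that $|u-z|\le2r$ and $x\in S_F(w)$ for every $F\in\mathcal F$ of type $W$.*

*Proof.* If $r=0$, take $u=w=q$. Assume $r>0$. All ridges in this proof have type $W$, so $\|F(z)\|=\|F(x)\|\ge r/C$. Put

$$D:=\max\{|q'-q|\mid q'\in P_W,\ |q'-q|\le6cr\}.$$

Call $F$ *near* if $\|F(q)\|\le6r$, and *far* otherwise. For a near ridge, Lemma 10 gives $|q_F-q|\le6cr$, and hence

$$\|F(q)\|\le|q_F-q|\le D. \tag{8}$$

For a far ridge,

$$\|F(z)\|\ge\|F(q)\|-r>\tfrac56\|F(q)\|>5r. \tag{9}$$

*Case 1: $D>0$.* Choose $q'\in P_W$ with $|q'-q|=D$, and a corresponding pair $(u,u')$ from Lemma 2, 2°. Then $|u-q|\le\eta D$, and $\lambda:=|u-u'|$ lies in $[D/2,2D]$. Also,

$$\eta D\le6c\eta r=\frac r{3C}\le\frac r3, \tag{10}$$

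so $|u-z|\le2r$. Define

$$t:=\min\{1,6CD/r\},\qquad w_0:=q+t(z-q).$$

We have $|w_0-u|\le6CD+\eta D\le14C\lambda$. Hence some $w=u+\lambda\xi$ with $\xi\in E_W$ satisfies $|w-w_0|\le\eta\lambda/2\le\eta D$. The pair $(u,w)$ belongs to $L_W$.

Let $F$ be near. Since $F(w_0)=tF(z)+(1-t)F(q)$, inequality (8) yields

$$\|F(w)-tF(z)\|\le\eta D+(1-t)D\le\frac{tr}{3C}\le\frac t3\|F(z)\|.$$

The middle inequality follows from (10) if $t=1$, and from $2D=tr/(3C)$ if $t<1$.

Let $F$ be far. By (9) and (10),

$$\|F(w)-F(z)\|\le|w-z|\le r+\eta D\le\tfrac43r\le\tfrac13\|F(z)\|.$$

Lemma 9 applies to both kinds of ridge.

*Case 2: $D=0$.* Put $u:=q$, $t:=6C\lambda_0/r$ and $w_0:=q+t(z-q)$. Since $|w_0-q|=6C\lambda_0$, there is $(q,w)\in L_W$ with $|w-w_0|\le\lambda_0$.

If $F$ is near, then $F(q)=0$ by (8). Thus

$$\|F(w)-tF(z)\|\le\lambda_0=\frac{tr}{6C}\le\frac t3\|F(z)\|.$$

If $F$ is far, then $q_F\ne q$, so $\mu\le c\|F(q)\|$ by Lemma 10. Therefore

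$$|w-q|\le7C\lambda_0=\frac\mu{12c}\le\tfrac1{12}\|F(q)\|.$$

Together with $r<\|F(q)\|/6$ and (9), this gives

$$\|F(w)-F(z)\|\le|w-q|+r\le\tfrac14\|F(q)\|\le\tfrac13\|F(z)\|.$$

Again Lemma 9 applies to both kinds of ridge. □

**Theorem 13.** *Fix $d\ge2$ and a finite set $H$ of unit vectors in $\mathbb R^d$. Given $n\ge1$ ridges with normals in $H$, Algorithm 1 produces $O(n^{d-1})$ cells that cover $\mathbb R^d$, each of which resolves every ridge. It runs in time $O(n^{d-1}\log n)$. The constants depend only on $d$ and $H$.*

*Proof.* Each cell (7) prescribes the sign of one component of each ridge, so it resolves them all.

*Covering.* Given $x$, choose $W,q,r$ by Lemma 11 and $(u,w)$ by Lemma 12. The point $y^*:=x-\pi_Wx+u$ lies in $u+W^\perp$. For $F$ not of type $W$,

$$\|F(y^*)-F(x)\|\le|u-\pi_Wx|\le2r\le\tfrac13\|F(x)\|.$$

Thus $x\in S_F(y^*)$ by Lemma 9. Some $y\in Y_u$ has the same sign vector as $y^*$, and so $S_F(y)=S_F(y^*)$ for all $F$. Together with Lemma 12 this gives $x\in\Delta(W,w,y)$.

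*Number of cells.* Let $s=\dim W$. By (6) and Lemma 2, the list $L_W$ has $O(n^{s-1})$ entries and each $Y_u$ has $O(n^{d-s})$ points. Each of the $O(1)$ subspaces therefore contributes $O(n^{d-1})$ cells.

*Running time.* Duplicates in $P_W$ are removed by sorting. Since $\eta<1$, a closest pair of $P_W$ occurs among the pairs of Lemma 2, 2°, which gives $\mu$. By Lemma 2, steps 1°–3° take time $O(n^{d-1}\log n)$.

For step 4°, group the ridges by their ordered pair of normals $(h,h')$, and store each ridge as the planar point $(b+b',b-b')$. In (7), all ridges of a group are evaluated at the same point, either $w$ or $y$. The signs of $g+g'$ and $g-g'$ at that point split the group into nine classes, each the range of an orthant query.

Within a class, all conditions have the same one of the forms

$$\langle h,x\rangle>b,\quad\langle h,x\rangle<b,\quad\langle h',x\rangle>b',\quad\langle h',x\rangle<b',\quad\langle h,x\rangle=b.$$

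In the last case they coincide. Otherwise the strongest is found by minimizing one of the weights $\pm b,\pm b'$. By Lemma 2, 4°, each cell takes time $O(\log n)$ after $O(n\log n)$ preprocessing. Testing whether it is empty takes constant time. □

We can now prove the main result.

**Theorem 14.** *Fix $d\ge2$ and a finite family $\Gamma$ of polyhedral gauges on $\mathbb R^d$. For any $p$ facilities with gauges in $\Gamma$, and with $k$ as in (2), the output of Algorithm 2 satisfies*

$$\mathrm{Eff}(\mathcal P_{I_p})=\mathrm{Eff}(\mathcal P_{\tilde I})=\bigcup_{R\in\mathcal R}R,\qquad\operatorname{card}\mathcal R=O(k^{d-1}).$$

*The sets $R$ are possibly overlapping polytopes of the form $\{x\mid\alpha_h\le\langle h,x\rangle\le\beta_h,\ h\in H\}$. The running time is*

$$O(p\log k)\quad\text{for }d=2,\qquad O(p\log^{d-2}p+k^{d-1}\log k)\quad\text{for }d\ge3.$$

*The same assertions hold for* WEff *if Step 4 tests weak efficiency.*

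*Proof.* Theorems 6, 8 and 13 give

$$\mathrm{Eff}(\mathcal P_{I_p})=\mathrm{Eff}(\mathcal P_{\tilde I})=\bigcup_\Delta\big(\mathrm{Eff}(\mathcal P_{I_\Delta})\cap\Delta\big),$$

where the union runs over $O(k^{d-1})$ cells.

Each $\Delta$ is a union of faces of the arrangement in Step 4, which has $O(1)$ faces. On each face the sets $V_i(x)$, $i\in I_\Delta$, are constant by (1). By Lemma 3, either all points of the face are efficient for $(\mathcal P_{I_\Delta})$ or none is. The retained faces thus have union $\mathrm{Eff}(\mathcal P_{I_p})$. This set is compact, so their closures have the same union and are polytopes of the stated form.

For Step 1, write each cone (1) as a fixed finite union of full-dimensional simplicial cones. A point is minimal for the cone exactly when it is minimal for each of these. After a linear change of coordinates, Lemma 2, 1° gives time $O(p\log^{d-2}p)$ for $d\ge3$. For $d=2$ the cones are already simplicial and each has at most $k$ minimal points, giving time $O(p\log k)$.

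Step 2 takes time $O(k^{d-1}\log k)$ by Theorem 13.

In Step 3, the condition in (3) for a fixed $l$ is either impossible or a single inequality for $\langle h_l,a^i\rangle$. Thus $I_\Delta$ is found by $O(1)$ orthant queries in dimension $m-1$, each taking time $O(\log k)$. Preprocessing takes time $O(k\log k)$ for $d=2$, since then $m=2$, and $O(k^2)$ for $d\ge3$.

In Step 4, Lemma 3 shows that $x$ is not efficient exactly when, for some $j\in I_\Delta$, the system

$$\langle v,\delta\rangle\le0\quad(v\in V_i(x),\ i\in I_\Delta),\qquad\langle v,\delta\rangle\le-1\quad(v\in V_j(x))$$

has a solution $\delta$. These systems have bounded size, so Step 4 takes constant time per cell. Summing gives the stated bounds. For weak efficiency, replace all right-hand sides by $-1$; the rest of the proof is unchanged. □

In the planar Manhattan problem, deleting one objective changes the efficient set exactly when its index is in $\tilde I$ [1, Theorem 11]. This equivalence fails in $\mathbb R^3$.

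**Example 1.** Take the Manhattan norm and the eight vertices of $Q=[0,1]^3$. All their indices belong to $\tilde I$. Yet the efficient set is $Q$, with or without any one vertex. Indeed, a point outside $Q$ is dominated by its projection onto $Q$. Inside $Q$, the distances to two opposite vertices sum to $3$, so neither can change under domination. The distances to three opposite pairs determine a point of $Q$.

The covering gives an algorithmic substitute for that equivalence.

**Corollary 15.** *For fixed $d$ and $\Gamma$, all indices $i$ with $\mathrm{Eff}(\mathcal P_{I_p\setminus\{i\}})\ne\mathrm{Eff}(\mathcal P_{I_p})$ can be found in total time $O(p^{d-1}\log p)$.*

*Proof.* Run Steps 2 and 3 with $I_p$ in place of $\tilde I$. Every cell $\Delta$ also resolves $\mathcal F(I_p\setminus\{i\})$. If $i\notin I_\Delta$, then $I_\Delta$ remains a valid selection for $I_p\setminus\{i\}$, so the two efficient sets agree on $\Delta$ by Theorem 8.

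For each of the $O(1)$ indices $i\in I_\Delta$, a valid selection for $I_p\setminus\{i\}$ is obtained by using the second answer, if there is one, of each query that selected $i$. Comparing the two efficient sets on $\Delta$ is then a problem of bounded size, solved on a common arrangement as in Step 4. □

The bound on the number of pieces also holds beyond point facilities. The next result includes Manhattan distances to axis-parallel boxes, and center objectives $\max_{a\in A_i}\gamma(x-a)$ with a fixed polyhedral gauge and finite sets $A_i$ of any size.

**Theorem 16.** *Fix $d\ge2$ and a finite set $V\subseteq\mathbb R^d$. Let*
$$f_i(x)=\max_{v\in V_i}(\langle v,x\rangle+b_{iv}),\qquad\emptyset\ne V_i\subseteq V,\quad i\in I_p.$$
*Then the efficient set is a union of $O(p^{d-1})$ polyhedra, each defined by $O(1)$ inequalities. The constants depend only on $d$ and $V$.*

*Proof.* Let $H$ consist of the normalized nonzero differences of vectors in $V$. For each $i$, consider the differences of two affine pieces of $f_i$, and make a ridge from any two normalized differences with independent gradients. There are $O(p)$ ridges. Apply Theorem 13, or take the single cell $\mathbb R^d$ if there are none.

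Fix a cell $\Delta$ and an index $i$, and put $U:=\bigcup_{x\in\Delta}V_i(x)$. A difference of two pieces indexed by $U$ is nonnegative somewhere on $\Delta$ and nonpositive somewhere on $\Delta$. Hence it either vanishes on $\Delta$ or has nonconstant sign. The differences of the second kind have parallel gradients, because $\Delta$ resolves the ridges.

If there are no differences of the second kind, $V_i(x)$ is constant on $\Delta$. Otherwise take one, belonging to $u,u'\in U$, and choose $h\in H$ parallel to $u-u'$. No piece agrees with both of these pieces on $\Delta$, so every $v\in U$ has the form $u+\beta_vh$. For $x\in\Delta$, the set $V_i(x)$ consists of the maximizers of $\beta_v\langle h,x\rangle+b_{iv}$ over $U$. The maximizing slopes $\beta_v$ are nondecreasing in $\langle h,x\rangle$. Consequently, for each $\delta$, the derivative $f_i'(x;\delta)$ is a monotone function of $\langle h,x\rangle$ on $\Delta$.

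Each condition $f_i'(x;\delta)\le0$ or $f_i'(x;\delta)<0$ is therefore constant on $\Delta$ or describes there an open or closed half-space with normal in $H$. Half-spaces with the same normal are nested, so an intersection or union over all $i$ needs only $O(1)$ of them. Moreover, these conditions depend on $\delta$ only through the signs of $\langle v,\delta\rangle$, $v\in V$, so $O(1)$ directions suffice.

By Lemma 3, the efficient points in $\Delta$ form a union of faces of an arrangement of $O(1)$ hyperplanes. Since the efficient set is closed, we may take their closures. □

## 7. A matching lower bound

Consider the polyhedral norm that omits the smallest coordinate from the Manhattan norm:

$$\nu(z):=\|z\|_1-\min_j|z_j|=\max_j\sum_{l\ne j}|z_l|.$$

**Theorem 17.** *For all $d\ge2$ and $p>d$, there are $p$ facilities in $\mathbb R^d$ whose efficient set under $\nu$ is not a union of fewer than $(p-d)^{d-1}$ convex sets.*

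*Proof.* Put $m:=p-d$ and write points as $x=(x',x_d)$. Let $\mathbf 1$ be the all-ones vector and $e^1,\dots,e^{d-1}$ the unit vectors of $\mathbb R^{d-1}$. Take the $p$ facilities

$$(i\mathbf 1,0),\quad i=0,\dots,m,\qquad\text{and}\qquad((m+1)e^j,0),\quad j=1,\dots,d-1.$$

For each facility $a$ and each point $y$,

$$\nu(y-a)\ge\|y'-a'\|_1, \tag{11}$$

with equality exactly when $|y_d|\le|y_j-a_j|$ for all $j<d$. Define

$$X:=\{\tfrac12,\tfrac32,\dots,m-\tfrac12\}^{d-1}\times\{\tfrac12\}.$$

We first show that every $x\in X$ is efficient. Equality holds in (11) at $x$ for every facility. Suppose that $\nu(y-a)\le\nu(x-a)$ for all facilities $a$. Then $\|y'-a'\|_1\le\|x'-a'\|_1$ for all $a$. The facilities $(0,0)$ and $(m\mathbf 1,0)$ give $\sum_{l<d}y_l=\sum_{l<d}x_l$. The facility $((m+1)e^j,0)$ gives

$$m+1+\sum_{l<d}y_l-2y_j\le m+1+\sum_{l<d}x_l-2x_j,$$

so $y_j\ge x_j$ for all $j<d$. Hence $y'=x'$, and by (11) no objective is smaller at $y$ than at $x$.

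Now take two distinct points of $X$. The segment joining them contains a point $y$ with $y_d=\frac12$ and $y_j=i$ for some $j<d$ and some $i\in\{1,\dots,m-1\}$. For every facility,

$$\nu((y',0)-a)=\|y'-a'\|_1\le\nu(y-a),$$

and the inequality is strict for $a=(i\mathbf 1,0)$. Thus $y$ is not efficient.

A convex subset of the efficient set therefore contains at most one of the $m^{d-1}$ points of $X$. □

**Remark 2.** For the norm $\nu$, Theorems 14 and 17 show that the worst-case number of convex pieces is $\Theta(p^{d-1})$. Any algorithm that lists such pieces needs time $\Omega(p^{d-1})$, whereas Algorithm 2 takes time $O(p^{d-1}\log p)$.

## 8. Concluding remarks

For fixed dimension and a fixed finite family of polyhedral gauges, the Polyhedral Covering Algorithm improves on [1] in the following respects.

- It applies in every dimension $d\ge2$, with asymmetric and facility-dependent distances.
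- It supplements the global reduction by a local reduction to a bounded number of objectives.
- It returns $O(k^{d-1})$ polytopes, and no smaller exponent is valid for all polyhedral norms.
- Its covering identifies all individually removable objectives in time $O(p^{d-1}\log p)$.

The constants in the construction are large, and we make no claim about practical running times. Particular norms admit better bounds, as [7] shows. It remains open whether the same number of pieces can be achieved without overlaps, and whether the logarithmic factor can be removed for $d\ge3$.

## References

[1] S. Alzorba, C. Günther, N. Popovici and C. Tammer, *A new algorithm for solving planar multiobjective location problems involving the Manhattan norm*, Report No. 03 (2015), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg. Journal version: European J. Oper. Res., Vol. 258 (2017), pp. 35–46. Theorem numbers refer to the report.

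[2] S. Arya and T. Malamatos, *Linear-size approximate Voronoi diagrams*, Proc. 13th ACM-SIAM Symposium on Discrete Algorithms (2002), pp. 147–155.

[3] J. L. Bentley and H. A. Maurer, *Efficient worst-case data structures for range searching*, Acta Informatica, Vol. 13 (1980), pp. 155–168.

[4] P. B. Callahan and S. R. Kosaraju, *A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields*, J. ACM, Vol. 42 (1995), pp. 67–90.

[5] L. G. Chalmet, R. L. Francis and A. Kolen, *Finding efficient solutions for rectilinear distance location problems efficiently*, European J. Oper. Res., Vol. 6 (1981), pp. 117–124.

[6] T. M. Chan, *Faster algorithms for largest empty rectangles and boxes*, arXiv:2103.08043 (2021).

[7] V. Chepoi and K. Nouioua, *Pareto envelopes in $\mathbb R^3$ under $l_1$ and $l_\infty$ distance functions*, Proc. 23rd Symposium on Computational Geometry (2007), pp. 284–293.

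[8] M. de Berg, O. Cheong, M. van Kreveld and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd edition, Springer (2008).

[9] R. Durier, *On Pareto optima, the Fermat–Weber problem, and polyhedral gauges*, Math. Programming, Vol. 47 (1990), pp. 65–79.

[10] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer (1987).

[11] D. G. Kirkpatrick and R. Seidel, *Output-size sensitive algorithms for finding maximal vectors*, Proc. 1st Symposium on Computational Geometry (1985), pp. 89–96.

[12] M. Kon, *Efficient solutions of multiobjective location problems with the rectilinear norm* (in Japanese), RIMS Kôkyûroku, Vol. 1297 (2002).

[13] H. T. Kung, F. Luccio and F. P. Preparata, *On finding the maxima of a set of vectors*, J. ACM, Vol. 22 (1975), pp. 469–476.

[14] M. H. Overmars and C.-K. Yap, *New upper bounds in Klee's measure problem*, SIAM J. Comput., Vol. 20 (1991), pp. 1034–1045.

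[15] J. Pach, I. Safruti and M. Sharir, *The union of congruent cubes in three dimensions*, Discrete Comput. Geom., Vol. 30 (2003), pp. 133–160.

[16] B. Pelegrín and F. R. Fernández, *Determination of efficient points in multiple-objective location problems*, Naval Research Logistics, Vol. 35 (1988), pp. 697–705.

[17] R. E. Wendell, A. P. Hurter Jr. and T. J. Lowe, *Efficient points in location problems*, AIIE Transactions, Vol. 9 (1977), pp. 238–246.
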